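# Regularizing the Average Action: A Sharp Curvature Threshold with Critical Regret $T^{1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Many online systems are judged both by the rewards they collect and by the average of their decisions. Zuo, Wang and Tang (2023) model this by adding a regularizer of the average action to DR-submodular rewards. Their adversarial guarantee requires a concave regularizer. We determine how far concavity can be relaxed when the rewards are $\kappa$-strongly concave with $\kappa>0$, assuming bounded gradients, full information, a known horizon and no binding budget.

For every compact convex action set and every continuously differentiable regularizer $r$, sublinear regret is attainable for all gradient bounds exactly when $r-\frac{\kappa}{4}\|\cdot\|^2$ is concave. This is half the non-concavity at which the offline objective may stop being concave. If $r-\frac\nu2\|\cdot\|^2$ is concave, the worst-case minimax regret is $\Theta(\log T)$ for $2\nu<\kappa$, $\Theta(T^{1/3})$ for $2\nu=\kappa$, and $\Theta(T)$ for $2\nu>\kappa$. For $\nu\le\kappa$, one formula gives the upper and lower bounds at every horizon, up to an additive shift in the gradient bound. The matching lower bound concerns regret without an approximation factor. It uses monotone DR-submodular quadratics in three variables and allows unlimited computation.

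## 1 INTRODUCTION

A platform that divides exposure among advertisers cares about its revenue in each round. It also cares about how exposure is distributed over the whole campaign. Zuo et al. [2023] express both aims through the objective

$$\mathrm{REW}=\sum_{t=1}^T f_t(x_t)+T\,r(\bar x),\qquad \bar x=\frac1T\sum_{t=1}^T x_t, \tag{1}$$

with DR-submodular rewards $f_t$ and a resource budget $\rho T$.

They state two $O(\sqrt T)$ regret bounds. The first is for a concave $r$ and adversarial inputs, with factor $\rho(1-1/e)$ on the rewards and factor $\rho$ on the regularizer. The second is for a smooth monotone DR-submodular $r$ and i.i.d. inputs, with factor $\rho e^{-\rho}$ on both terms. So when the budget does not bind ($\rho=1$), a concave regularizer is obtained in full. The result for a non-concave one loses a constant factor and needs stochastic inputs.

Both proofs control $\sum_t(f_t(x_t)+r(x_t))$, which is related to (1) by a Jensen inequality. This suggests that curvature in the rewards could make up for non-concavity in $r$. If $f_t$ is $\kappa$-strongly concave and $\nabla^2r\preceq\nu I$ with $\nu<\kappa$, then each $f_t+r$ is strongly concave. The objective (1) is also strongly concave in $(x_1,\dots,x_T)$. One might therefore expect logarithmic regret for all $\nu<\kappa$. We show that this fails on the upper half of that range.

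### 1.1 CONTRIBUTIONS

Let $G$ bound the gradients and let $R$ be the radius of the action set. Table 1 summarizes the rates.

| Regime ($\kappa>0$) | Leading term of the worst-case minimax regret |
|---|---|
| $\nu<\kappa/2$ | $\dfrac{\gamma^2}{2(\kappa-2\nu)}\log T$ |
| $\nu=\kappa/2$ | $\dfrac32\Big(\dfrac{\pi^2\gamma^4R^2}{16\nu}\,T\Big)^{1/3}$ |
| $\kappa/2<\nu\le\kappa$ | $\dfrac{(2\nu-\kappa)^2R^2}{8\nu}\,T$ |

*Table 1: Adversarial regret without a budget. The upper bound has $\gamma=G+2|\nu|R$. The lower bound, on a disk, has $\gamma=G-2(\kappa-\nu+|\nu|)R$, assumed positive.*

- **An algorithm (Theorem 1).** A correction to projected gradient ascent attains the upper bounds. The rewards may also contain a non-concave monotone DR-submodular part, on which we keep the factor $1-1/e$.
- **A matching lower bound (Theorem 2).** For every $T$ and every $\nu\le\kappa$, we construct an oblivious adversary that forces the same formula. The rewards and the regularizer are monotone and DR-submodular.
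- **A characterization (Theorem 3).** The threshold $\kappa/2$ is exact for each individual regularizer and action set, when the rewards range over strongly concave functions that need not be monotone.
- **Stochastic inputs (Propositions 2 and 3).** With i.i.d. strongly concave rewards, regret stays logarithmic for $0\le\nu<\kappa$. The threshold at $\kappa/2$ is therefore caused by the adversary. Our upper bound also extends to a hard budget with i.i.d. linear costs, at an additive cost of $O(\sqrt{T\log T}/\rho)$.

The lower bounds do not exclude sublinear regret against a benchmark scaled down by an approximation factor.

### 1.2 RELATED WORK

**Online DR-submodular maximization.** Chen et al. [2018] obtained $(1-1/e)$-regret $O(\sqrt T)$. Zhang et al. [2022] reached this factor by gradient ascent on an auxiliary function, which we also use. Sadeghi et al. [2021] give logarithmic $(1-1/e)$-regret for strongly DR-submodular rewards, and Raut et al. [2021] treat stochastic linear constraints. The objectives in these papers are additive over rounds.

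**Objectives that depend on an average.** Agrawal and Devanur [2014] and Balseiro et al. [2021] study concave functions of long-run averages. Even-Dar et al. [2009] and Rakhlin et al. [2011] develop adversarial learning with non-additive costs. Regret can be linear under sample-path constraints [Mannor et al., 2009] or a penalty on the variance of rewards [Even-Dar et al., 2006]. Our Theorem 3 uses the two-phase pattern of such impossibility proofs. The closest work is Zuo et al. [2023], whose model we adopt. We know of no earlier curvature threshold or $T^{1/3}$ rate for (1). A factor-two threshold also occurs in performative prediction [Miller et al., 2021], where it governs convexity of an offline objective.

**Curvature and minimax regret.** For additive losses, strong convexity gives logarithmic regret [Hazan et al., 2007]. Bartlett et al. [2007] choose step sizes from accumulated curvature plus added regularization, and our step sizes have that form. Charikar et al. [2026] give recent curvature-adaptive upper and lower bounds for additive losses.

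Abernethy et al. [2008] solved the additive linear and quadratic games. We borrow their device of orthogonal gradients, and we use a stochastic adversary in the spirit of Abernethy et al. [2009]. The new steps are an exact additive representation of (1) for quadratics, and an adversary that accounts for the coupling between rounds.

## 2 PRELIMINARIES

### 2.1 NOTATION

Norms are Euclidean, logarithms are natural, and $[T]=\{1,\dots,T\}$. The action set $P\subseteq[0,1]^n$ is closed and convex. We write $\Pi_P$ for projection onto $P$, and $\Pi_E$ for projection onto the linear span $E$ of $P-P$. All rewards and regularizers are continuously differentiable on $[0,1]^n$.

### 2.2 FUNCTION CLASSES

A function $p$ is *monotone* if $\nabla p\ge0$. It is *DR-submodular* if $x\le y$ implies $\nabla p(x)\ge\nabla p(y)$, coordinatewise. A quadratic is DR-submodular exactly when all entries of its Hessian are non-positive.

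**Lemma 1** (Zhang et al., 2022; Lemma 2 of Zuo et al., 2023). *Let $p$ be non-negative, monotone and DR-submodular on $[0,1]^n$, and let $\tilde\nabla p(x)=\int_0^1e^{z-1}\nabla p(zx)\,dz$. Then for all $x,u\in[0,1]^n$,*
$$(1-1/e)\,p(u)-p(x)\le\langle\tilde\nabla p(x),u-x\rangle .$$

For $\nu\in\mathbb R$, a function $r$ is *$\nu$-weakly concave* on $P$ if $r-\frac\nu2\|\cdot\|^2$ is concave on $P$. A function is *$\kappa$-strongly concave* if it is $(-\kappa)$-weakly concave. Every $L$-smooth function is $L$-weakly concave, including the smooth DR-submodular regularizers of Zuo et al. [2023].

## 3 PROBLEM STATEMENT

In round $t$ the learner chooses $x_t\in P$ and then observes both parts of the reward $f_t=p_t+q_t$. Its payoff is (1). Unless stated otherwise, the rewards are fixed in advance by an adversary, and the following assumptions hold.

1. Each $p_t$ is non-negative, monotone and DR-submodular. It may be zero.
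2. Each $q_t$ is $\kappa$-strongly concave on $P$, where $\kappa\ge0$.
3. The vector $\nabla_t(x)=\Pi_E\big(\tilde\nabla p_t(x)+\nabla q_t(x)+\nabla r(x)\big)$ has norm at most $G$ on $P$, where $G>0$.
4. Every point of $P$ is within distance $R>0$ of a given point $o\in P$.

The learner knows $T$, $P$, $r$ and the parameters. Its regret against $u\in P$ is

$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big((1-1/e)p_t(u)+q_t(u)\big)+T\,r(u)-\mathrm{REW}.$$

We evaluate a possibly randomized learner by $\max_{u\in P}\mathbb E\,\mathrm{Reg}_T(u)$. For $q_t=0$ this is the $(1-1/e,1)$-regret of Zuo et al. [2023]. For $p_t=0$, as in all our lower bounds, it is ordinary regret. We set the budget aside until Section 6. The lower bounds apply to any budget by taking zero costs.

**Example.** Let $f\ge0$ be monotone on the cube and $\kappa$-strongly DR-submodular, meaning that its Hessian entries are non-positive and its diagonal entries are at most $-\kappa$. Integrating $\partial_{ii}f\le-\kappa$ from $x_i$ to $1$ gives $\partial_if(x)\ge\kappa(1-x_i)$. Hence $q(x)=\kappa\sum_i(x_i-x_i^2/2)$ and $p=f-q$ satisfy Assumptions 1 and 2. Since $q\ge0$, our upper bounds also bound the $(1-1/e,1)$-regret for such rewards.

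## 4 WEAKLY CONCAVE REGULARIZERS

Throughout this section, $r$ is $\nu$-weakly concave on $P$.

### 4.1 ALGORITHM

Define

$$a_t=(\kappa-2\nu)t+\frac{\nu t^2}{T},\qquad m_t=\frac1T\Big(\sum_{s<t}x_s+(T-t+1)x_t\Big),\qquad d_t=\nabla_t(x_t)+\nu(m_t-x_t). \tag{2}$$

The point $m_t$ is the final average that would result from repeating $x_t$ until the end. The next lemma turns (1) into an additive problem with gradients $d_t$ and accumulated curvature $a_t$.

**Lemma 2.** *For all $x_1,\dots,x_T,u\in P$,*
$$\mathrm{Reg}_T(u)\le\sum_{t=1}^T\Big(\langle d_t,u-x_t\rangle-\frac{a_t-a_{t-1}}2\|u-x_t\|^2\Big).$$
*Equality holds if $p_t=0$ and the functions $q_t+\frac\kappa2\|\cdot\|^2$ and $r-\frac\nu2\|\cdot\|^2$ are affine on $P$.*

The proof is in Appendix A. The curvature $a_t-a_{t-1}$ moves linearly from about $\kappa-2\nu$ in the first round to about $\kappa$ in the last. Its mean is the offline curvature $\kappa-\nu$, but the threshold is set by its initial value.

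For $\gamma>0$, let

$$\Psi_T(\gamma)=\min_{\lambda\in\Lambda}\Big\{\frac{\lambda R^2}2+\frac{\gamma^2}2\sum_{t=1}^T\frac1{\lambda+a_t}\Big\},\qquad \Lambda=\{\lambda\ge0:\lambda+a_t>0\ \text{ for all }t\in[T]\}. \tag{3}$$

The minimum exists because the objective diverges as $\lambda\to\infty$, and also at the left endpoint of $\Lambda$ when that endpoint is excluded.

> **Algorithm 1.** *Input:* $\lambda\in\Lambda$.
>
> Set $x_1=o$. For $t=1,\dots,T$:
> 1. Play $x_t$ and observe the reward.
> 2. Compute $m_t$ and $d_t$ from (2).
> 3. Set $x_{t+1}=\Pi_P\big(x_t+d_t/(\lambda+a_t)\big)$.

### 4.2 PERFORMANCE ANALYSIS

**Theorem 1.** *Suppose Assumptions 1–4 hold and $r$ is $\nu$-weakly concave on $P$. Let $\lambda$ attain the minimum in (3) for $\gamma=G+2|\nu|R$. Then Algorithm 1 satisfies*
$$\mathrm{Reg}_T(u)\le\Psi_T(G+2|\nu|R)\qquad\text{for all }u\in P.$$

**Proposition 1.** *Fix $\kappa\ge0$, $\nu\in\mathbb R$ and $\gamma,R>0$. As $T\to\infty$,*
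$$\Psi_T(\gamma)=\begin{cases}\dfrac{\gamma^2\log T}{2(\kappa-2\nu)}+O(1),&2\nu<\kappa,\\[3mm] \dfrac32\Big(\dfrac{\pi^2\gamma^4R^2T}{16\nu}\Big)^{1/3}+O(1),&2\nu=\kappa>0,\\[3mm] \dfrac{(2\nu-\kappa)^2R^2T}{8\nu}+O(T^{1/3}),&2\nu>\kappa.\end{cases}$$

The proofs are in Appendices B and C. For $\kappa=\nu=0$ we have $\Psi_T(G)=GR\sqrt T$, which recovers the first theorem of Zuo et al. [2023] without a budget.

## 5 LOWER BOUNDS

### 5.1 A DR-SUBMODULAR REGULARIZER

Let $n=3$, $S(x)=x_1+x_2+x_3$, $o=(\frac13,\frac13,\frac13)$ and $R=1/\sqrt6$. Define

$$Q=\{x:S(x)=1,\ \|x-o\|\le R\},\qquad r_\nu(x)=\frac\nu2\|x\|^2-\frac{|\nu|}2S(x)^2+4|\nu|S(x).$$

The set $Q$ is the disk inscribed in the probability simplex. The Hessian $\nu I-|\nu|\mathbf 1\mathbf 1^\top$ of $r_\nu$ is entrywise non-positive, and the gradient is non-negative on the cube. Thus $r_\nu$ is monotone, DR-submodular and $\nu$-weakly concave, with $r_\nu(0)=0$.

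**Theorem 2.** *Let $P=Q$, $r=r_\nu$, $\kappa\ge0$, $\nu\le\kappa$ and $\gamma=G-2(\kappa-\nu+|\nu|)R>0$. For every $T$ and every randomized learner, there are rewards satisfying Assumptions 1–3 with $p_t=0$, and a point $u\in Q$, such that*
$$\mathbb E\,\mathrm{Reg}_T(u)\ge\Psi_T(\gamma).$$
*The rewards are monotone DR-submodular quadratics with Hessian $-\kappa I$ that vanish at $0$. The inequality remains true if the learner may play anywhere in $\operatorname{conv}(\{0\}\cup Q)$.*

The proof is in Appendix D. It constructs random rewards on which Algorithm 1 has regret exactly $\Psi_T(\gamma)$ against a suitable comparator. It then shows that no learner has a larger expected payoff.

Under the hypotheses of Theorem 2, the minimax regret $V_T$ on $(Q,r_\nu)$ therefore satisfies

$$\Psi_T\big(G-2(\kappa-\nu+|\nu|)R\big)\ \le\ V_T\ \le\ \Psi_T\big(G+2|\nu|R\big). \tag{4}$$

We have $\Psi_T(c\gamma)\le c^2\Psi_T(\gamma)$ for $c\ge1$. So the ratio of the two sides is bounded uniformly in $T$, and it tends to $1$ as $(\kappa+|\nu|)R/G\to0$. With Proposition 1, this proves Table 1.

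**Remark.** The Jensen step loses something even for concave regularizers. Take linear rewards and a $\mu$-strongly concave $r$, so that $(\kappa,\nu)=(0,-\mu)$. Theorem 1 gives regret at most $\frac{(G+2\mu R)^2}{4\mu}\log T+O(1)$. Replacing $Tr(\bar x)$ by $\sum_tr(x_t)$ produces the case $(\kappa,\nu)=(\mu,0)$. For $G>2\mu R$, its worst-case regret is at least $\frac{(G-2\mu R)^2}{2\mu}\log T-O(1)$. The loss approaches a factor of two when $G\gg\mu R$.

### 5.2 ARBITRARY REGULARIZERS

The location of the threshold does not depend on the example above.

**Theorem 3.** *Let $\kappa>0$, let $P\subseteq[0,1]^n$ be non-empty, closed and convex, and let $r$ be continuously differentiable.*

1. *If $r-\frac\kappa4\|\cdot\|^2$ is concave on $P$, then for every $G$, regret $O(T^{1/3})$ is attainable under Assumptions 1–4.*
2. *Otherwise there are $G,c>0$ such that, for all large $T$, every randomized learner has expected regret at least $cT$ on some rewards satisfying Assumptions 1–3 with $p_t=0$.*

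The proof is in Appendix E. The rewards in part 2 are separable concave quadratics, hence DR-submodular, but they need not be monotone. If $P$ lies in a hyperplane $\sum_ix_i=\text{const}$, adding a multiple of $\sum_ix_i$ makes them monotone without changing the regret.

## 6 STOCHASTIC INPUTS

With i.i.d. rewards, nothing changes at $\nu=\kappa/2$.

**Proposition 2.** *Under Assumptions 1–4, let $p_t=0$, let the $q_t$ be i.i.d., and let $r$ be $\nu$-weakly concave with $0\le\nu<\kappa$. The update $x_{t+1}=\Pi_P\big(x_t+\nabla_t(x_t)/((\kappa-\nu)t)\big)$ gives*
$$\max_{u\in P}\mathbb E\,\mathrm{Reg}_T(u)\le\frac{\kappa G^2(1+\log T)}{2(\kappa-\nu)^2}.$$

For $\kappa/2<\nu<\kappa$, the pair $(Q,r_\nu)$ thus has regret $O(\log T)$ under i.i.d. rewards and $\Theta(T)$ under adversarial rewards.

We now restore the budget. Round $t$ costs $\langle c_t,x_t\rangle$, where $c_t$ is revealed after the action. The total cost may never exceed $\rho T$.

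**Proposition 3.** *In the setting of Theorem 1, suppose that $0\in P$ and that $f_t$ and $r$ are $L$-Lipschitz on $P$. Let the $c_t\ge0$ be i.i.d. with $\|c_t\|_1\le1$ and unknown mean $c$, and let $\rho\in(0,1]$. There is an algorithm that always respects the budget and, with probability at least $1-1/T$, satisfies*
$$\mathrm{Reg}_T(u)\le\Psi_T(G+2|\nu|R)+O\big(Ln^{3/2}\sqrt{T\log(2nT)}/\rho\big)$$
*for all $u\in P$ with $\langle c,u\rangle\le\rho$.*

When $2\nu\le\kappa$ and costs are i.i.d. and linear, the factor $\rho e^{-\rho}$ of Zuo et al. [2023] therefore improves to $1-1/e$ on $p_t$ and to $1$ on $q_t$ and $r$. The rewards may be adversarial. The proofs are in Appendices F and G.

## 7 CONCLUSION

Against an adversary, strongly concave rewards can compensate for a non-concave regularizer of the average action, but only up to half of their own curvature. At that boundary the worst-case minimax regret is $\Theta(T^{1/3})$. Algorithm 1 uses the horizon both in its step sizes and in its forecast $m_t$. Whether the critical rate is attainable without knowing $T$ remains open.

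## A PROOF OF LEMMA 2

*Proof.* Jensen's inequality for $r-\frac\nu2\|\cdot\|^2$ gives

$$T\,r(\bar x)\ge\sum_tr(x_t)-\frac\nu2\sum_t\|x_t-\bar x\|^2. \tag{5}$$

Put $e_t=x_t-u\in E$. The function $q_t+r$ is $(\nu-\kappa)$-weakly concave. Together with Lemma 1, this gives

$$(1-1/e)p_t(u)+q_t(u)+r(u)-f_t(x_t)-r(x_t)\le-\langle\nabla_t(x_t),e_t\rangle-\frac{\kappa-\nu}2\|e_t\|^2. \tag{6}$$

Sum (6), apply (5), and use $\sum_t\|x_t-\bar x\|^2=\sum_t\|e_t\|^2-\frac1T\|\sum_te_t\|^2$. The result is

$$\mathrm{Reg}_T(u)\le-\sum_t\langle\nabla_t(x_t),e_t\rangle-\frac{\kappa-2\nu}2\sum_t\|e_t\|^2-\frac\nu{2T}\Big\|\sum_te_t\Big\|^2. \tag{7}$$

By (2), $\sum_{s<t}e_s=(t-1)e_t+T(m_t-x_t)$. Hence

$$\Big\|\sum_te_t\Big\|^2=\sum_t\Big(\|e_t\|^2+2\Big\langle\sum_{s<t}e_s,e_t\Big\rangle\Big)=\sum_t\Big((2t-1)\|e_t\|^2+2T\langle m_t-x_t,e_t\rangle\Big).$$

Substituting this into (7) proves the inequality, because $a_t-a_{t-1}=\kappa-2\nu+\nu(2t-1)/T$. Under the additional hypotheses, both (5) and (6) are equalities. ∎

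## B PROOF OF THEOREM 1

*Proof.* Write $b_t=\lambda+a_t$, so $b_0=\lambda$ and $b_t>0$ for $t\in[T]$. Projection onto $P$ does not increase the distance to $u$. Therefore

$$\langle d_t,u-x_t\rangle\le\frac{b_t}2\big(\|x_t-u\|^2-\|x_{t+1}-u\|^2\big)+\frac{\|d_t\|^2}{2b_t},$$

with equality if $x_t+d_t/b_t\in P$. Insert this into Lemma 2. Since $b_t-(a_t-a_{t-1})=b_{t-1}$, the sum telescopes whatever the sign of $a_t-a_{t-1}$:

$$\mathrm{Reg}_T(u)\le\frac\lambda2\|o-u\|^2-\frac{b_T}2\|x_{T+1}-u\|^2+\sum_{t=1}^T\frac{\|d_t\|^2}{2b_t}. \tag{8}$$

We have $\|o-u\|\le R$. Also $m_t\in P$, so $\|d_t\|\le G+2|\nu|R$. The theorem follows. ∎

## C PROOF OF PROPOSITION 1

*Proof.* Let $H(\lambda)=\sum_{t=1}^T(\lambda+a_t)^{-1}$.

**Case 1: $\varepsilon=\kappa-2\nu>0$.** Here $a_t\ge\varepsilon_0t$, where $\varepsilon_0=\min\{\varepsilon,\kappa-\nu\}>0$. For all $\lambda\ge0$,

$$\Big|\frac1{\lambda+a_t}-\frac1{\lambda+\varepsilon t}\Big|\le\frac{|\nu|}{\varepsilon\varepsilon_0T}.$$

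Comparison with an integral then gives, uniformly in $\lambda$,

$$H(0)\le\frac{\log T}\varepsilon+O(1),\qquad H(\lambda)\ge\frac{\log T-\log(1+\lambda/\varepsilon)}\varepsilon-O(1).$$

The claim follows because $\lambda R^2-\frac{\gamma^2}\varepsilon\log(1+\lambda/\varepsilon)$ is bounded below on $[0,\infty)$.

**Case 2: $2\nu=\kappa>0$.** Now $a_t=\nu t^2/T$ and $\Lambda=(0,\infty)$. Let

$$I(\lambda)=\int_0^\infty\frac{dt}{\lambda+\nu t^2/T}=\frac\pi2\sqrt{\frac T{\nu\lambda}}.$$

The integrand is decreasing. Its integrals over $[0,1]$ and $[T,\infty)$ are at most $1/\lambda$ and $1/\nu$. Hence

$$I(\lambda)-1/\lambda-1/\nu\le H(\lambda)\le I(\lambda).$$

The function $\frac12\lambda R^2+\frac12\gamma^2I(\lambda)$ is minimized at $\lambda_1=\big(\pi^2\gamma^4T/(16\nu R^4)\big)^{1/3}$, with value $\frac32\lambda_1R^2$. For $\lambda\le1$ we have $H(\lambda)\ge H(1)=\Omega(\sqrt T)$, so such $\lambda$ are not optimal for large $T$. For $\lambda\ge1$ we have $H=I+O(1)$. This proves the claim.

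**Case 3: $2\nu>\kappa$.** Completing the square gives $a_t=\nu(t-t_*)^2/T-\lambda_*$, where

$$t_*=\frac{(2\nu-\kappa)T}{2\nu}\in(0,T],\qquad\lambda_*=\frac{(2\nu-\kappa)^2T}{4\nu}.$$

Some $t\in[T]$ is within distance $1$ of $t_*$. Every $\lambda\in\Lambda$ therefore exceeds $\lambda_*-\nu/T$, which gives the lower bound.

For the upper bound, take $\lambda=\lambda_*+T^{1/3}$. The sum of a non-negative unimodal function over the integers is at most its maximum plus its integral. Thus $H(\lambda)\le T^{-1/3}+\pi T^{1/3}/\sqrt\nu$. ∎

## D PROOF OF THEOREM 2

*Proof.* Here $E=\{x:S(x)=0\}$ is a plane. Let $\lambda$ attain $\Psi_T(\gamma)$, and put $b_t=\lambda+a_t$. The first-order condition in (3) is

$$\gamma^2\sum_{t=1}^Tb_t^{-2}\le R^2,\qquad\text{with equality if }\lambda>0. \tag{9}$$

The argument has three steps.

**Step 1: Construct the rewards.** Let $\epsilon_1,\dots,\epsilon_T$ be independent uniform signs, and set $z_1=0$. Given $z_t\in E$, choose by a fixed rule a unit vector $v_t\in E$ orthogonal to $z_t$. Define

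$$\xi_t=\gamma\epsilon_tv_t,\qquad z_{t+1}=z_t+\xi_t/b_t.$$

Orthogonality gives $\|z_{t+1}\|^2=\gamma^2\sum_{s\le t}b_s^{-2}$. By (9), all the points $o+z_t$ lie in $Q$, and

$$\lambda\|z_{T+1}\|^2=\lambda R^2. \tag{10}$$

Let $\mathcal F_t$ be generated by $\epsilon_1,\dots,\epsilon_{t-1}$ and the learner's independent random seed. The sequence $(z_t)$ is a martingale for this filtration. With $\bar z=\frac1T\sum_{t\le T}z_t$, it follows that

$$w_t:=\mathbb E[\bar z\mid\mathcal F_t]=\frac1T\Big(\sum_{s<t}z_s+(T-t+1)z_t\Big).$$

Define

$$g_t=\xi_t+\kappa z_t-\nu w_t,\qquad f_t(x)=q_t(x)=\langle g_t,x\rangle-\frac\kappa2\|x\|^2+(\gamma+2\kappa+|\nu|)\,S(x).$$

These rewards depend only on the signs. Since $\|g_t\|\le\gamma+\kappa+|\nu|$, they are monotone on the cube. They vanish at $0$ and have Hessian $-\kappa I$.

For $o+y\in Q$ we have $\|o+y\|^2=\frac13+\|y\|^2$ and $\langle g_t,o\rangle=0$. Up to additive constants, then,

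$$f_t(o+y)=\langle g_t,y\rangle-\frac\kappa2\|y\|^2,\qquad r_\nu(o+y)=\frac\nu2\|y\|^2. \tag{11}$$

Consequently

$$\nabla_t(o+y)=\xi_t+(\kappa-\nu)(z_t-y)+\nu(z_t-w_t). \tag{12}$$

This has norm at most $\gamma+2(\kappa-\nu+|\nu|)R=G$, as required.

**Step 2: Compute the regret of the path $o+z_t$.** We claim that Algorithm 1 with parameter $\lambda$ follows this path. Suppose it has done so through round $t$. Then $m_t=o+w_t$, and (2) and (12) give $d_t=\xi_t$. The next point before projection is $o+z_{t+1}$, which lies in $Q$. This proves the claim and shows that no projection is active.

Lemma 2 holds with equality on this instance, so (8) is an equality too. Take $u=o+z_{T+1}$. By (10), for every choice of signs, the regret of this path against $u$ is

$$\frac{\lambda R^2}2+\sum_{t=1}^T\frac{\gamma^2}{2b_t}=\Psi_T(\gamma). \tag{13}$$

**Step 3: Show that no learner does better in expectation.** Write the actions of an arbitrary learner as $o+z_t+\delta_t$. Each $\delta_t$ is $\mathcal F_t$-measurable. Let $\bar\delta$ be their average. By (11), the learner's payoff minus the payoff of the path in Step 2 equals

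$$\sum_t\langle g_t-\kappa z_t+\nu\bar z,\ \delta_t\rangle-\frac\kappa2\sum_t\|\delta_t\|^2+\frac{\nu T}2\|\bar\delta\|^2 .$$

The vector $g_t-\kappa z_t+\nu\bar z=\xi_t+\nu(\bar z-w_t)$ has conditional mean zero given $\mathcal F_t$. So the first sum has expectation zero. The other two terms have a non-positive sum, since $T\|\bar\delta\|^2\le\sum_t\|\delta_t\|^2$ and $\max\{\nu,0\}\le\kappa$.

By (13), the learner's expected regret against $o+z_{T+1}$ is at least $\Psi_T(\gamma)$. Some fixed choice of signs attains at least this average. That choice determines the reward sequence and the comparator in the theorem.

Finally, every point of $\operatorname{conv}(\{0\}\cup Q)$ has the form $\theta x$ with $\theta\in[0,1]$ and $x\in Q$. Replacing it by $x$ cannot decrease (1), because the rewards and regularizer are monotone. The feedback is unchanged, so the larger action set does not help. ∎

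## E PROOF OF THEOREM 3

*Proof.* Part 1 follows from Theorem 1 and Proposition 1 with $\nu=\kappa/2$.

For part 2, recall that a pointwise limit of concave functions is concave. So there is $\beta>\kappa/2$ for which $\phi=r-\frac\beta2\|\cdot\|^2$ is not concave on $P$.

**Step 1: Some linear tilt of $\phi$ has two maximizers.** Let $\hat\phi$ be the concave envelope of $\phi$ on $P$. By continuity of $\phi$, there is a relative interior point $x$ with $\hat\phi(x)>\phi(x)$; otherwise $\phi$ would be concave on $P$.

By compactness and Carathéodory's theorem, $\hat\phi(x)=\sum_i\alpha_i\phi(y_i)$ for some convex combination $x=\sum_i\alpha_iy_i$ of points of $P$ with all $\alpha_i>0$. The $y_i$ are not all equal. Let $-v$ be a supergradient of $\hat\phi$ at $x$. Then

$$\phi(y)+\langle v,y\rangle\le\hat\phi(x)+\langle v,x\rangle\qquad\text{for all }y\in P.$$

Averaging with weights $\alpha_i$ shows that equality holds at every $y_i$. Thus $\phi+\langle v,\cdot\rangle$ has two distinct maximizers.

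Translate coordinates so that these maximizers are $\pm w$, with $w\ne0$. Then $0\in P$. For some vector $v'$, and up to a constant,

$$r(x)=\frac\beta2\|x\|^2-\langle v',x\rangle-\psi(x),\qquad\psi\ge0\text{ on }P,\quad\psi(\pm w)=0.$$

**Step 2: Construct the rewards.** Let $D$ be the diameter of $P$, and set

$$\theta=\frac{(\beta-\kappa/2)\|w\|^2}{2\beta D^2}\in(0,1),\qquad K=\frac{4\beta}{\theta^2}>\kappa,\qquad\tau=\frac{\lfloor\theta T\rfloor}T.$$

Take $T\ge1/\theta$. Draw $u$ uniformly from $\{w,-w\}$ and define

$$f_t(x)=\langle v',x\rangle-\begin{cases}\frac\kappa2\|x\|^2,&t\le\tau T,\\[1mm] \frac K2\|x-u\|^2,&t>\tau T.\end{cases}$$

These rewards are $\kappa$-strongly concave, and they satisfy Assumption 3 with a bound $G$ independent of $T$.

**Step 3: Bound the regret.** The terms containing $v'$ cancel in (1). The comparator $u$ earns $\frac12(\beta-\tau\kappa)\|w\|^2$ per round.

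Let $y$ be the learner's average action in the first phase, and let $u+\delta$ be its average in the second. Put $A=\tau y+(1-\tau)u$, so that $\bar x=A+(1-\tau)\delta$. The vectors $y,u,\delta,A$ all have norm at most $D$. Dropping non-positive terms and applying Jensen's inequality in the second phase gives

$$\begin{aligned}\frac{\mathrm{REW}}T&\le\frac\beta2\|A+(1-\tau)\delta\|^2-(1-\tau)\frac K2\|\delta\|^2\\&\le\frac\beta2\|A\|^2+(1-\tau)\Big(2\beta D\|\delta\|-\frac K2\|\delta\|^2\Big)\le\frac\beta2\|A\|^2+\frac{2\beta^2D^2}K.\end{aligned}$$

Since $y$ is independent of $u$,

$$\mathbb E\|A\|^2=\tau^2\,\mathbb E\|y\|^2+(1-\tau)^2\|w\|^2\le(1-2\tau)\|w\|^2+2\tau^2D^2.$$

Using $\tau=\theta+O(1/T)$, we conclude that

$$\frac{\mathbb E\,\mathrm{Reg}_T(u)}T\ge\tau\Big(\beta-\frac\kappa2\Big)\|w\|^2-\beta\tau^2D^2-\frac{2\beta^2D^2}K=\frac{\beta\theta^2D^2}2-O(1/T).$$

One of the two choices of $u$ gives the required fixed sequence. ∎

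## F PROOF OF PROPOSITION 2

*Proof.* Put $\sigma=\kappa-\nu$, $h_t=q_t+r$ and $h=\mathbb Eh_t$. These functions are $\sigma$-strongly concave. Let $u^*$ maximize $h$ on $P$. It also maximizes $\mathbb E\,\mathrm{Reg}_T(\cdot)$.

For $\sigma$-strongly concave functions with gradients bounded by $G$, projected gradient ascent with steps $1/(\sigma t)$ has regret at most $G^2(1+\log T)/(2\sigma)$ [Hazan et al., 2007]. Since $x_t$ is independent of $h_t$,

$$B:=\mathbb E\sum_t\big(h(u^*)-h(x_t)\big)\le\frac{G^2(1+\log T)}{2\sigma}.$$

Strong concavity and optimality of $u^*$ give

$$\mathbb E\sum_t\|x_t-\bar x\|^2\le\mathbb E\sum_t\|x_t-u^*\|^2\le 2B/\sigma.$$

By (5), $\mathbb E\,\mathrm{Reg}_T(u^*)\le B+\nu B/\sigma=\kappa B/\sigma$. ∎

## G PROOF OF PROPOSITION 3

*Proof.* We use a standard confidence-set argument. Let $\ell=\log(2nT)$, $\hat c_t=\frac1t\sum_{s\le t}c_s$ and $\eta_t=n\sqrt{\ell/t}$. In round $t$ of Algorithm 1, project onto

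$$P_t=\{x\in P:\langle\hat c_t,x\rangle\le\rho+\eta_t\}$$

instead of $P$. This set contains $0$. Play the iterate while the remaining budget is at least $1$, and play $0$ afterwards. A round costs at most $1$, so the budget is respected. For the analysis, continue the iterates through round $T$.

By the Hoeffding and Azuma–Hoeffding inequalities and a union bound, with probability at least $1-1/T$ we have, for all $t\le T$,

$$\|\hat c_t-c\|_\infty\le\sqrt{\ell/t},\qquad\sum_{s\le t}\langle c_s-c,x_s\rangle\le\sqrt{T\ell}.$$

Work on this event. Every $u\in P$ with $\langle c,u\rangle\le\rho$ lies in every $P_t$. The proof of Theorem 1 therefore applies to the iterates, and bounds their regret against $u$ by $\Psi_T(G+2|\nu|R)$.

Also $\langle c,x_{t+1}\rangle\le\rho+2\eta_t$. Hence the first $t$ iterates cost at most $\rho t+\Delta$, where $\Delta=1+(4n+1)\sqrt{T\ell}$. It follows that at most $(\Delta+1)/\rho$ iterates are replaced by $0$. Each replacement changes (1) by at most $2L\sqrt n$, which gives the stated bound. ∎
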